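# A short convergence proof for the regularized alternating direction method of multipliers for a class of nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Jian, Zhang and Chao for the regularized alternating direction method of multipliers (RADMM) applied to $\min f(x)+g(Ax)$. Here $f$ is proper and lower semicontinuous, $\nabla g$ is $L$-Lipschitz, the penalty parameter exceeds $2L$, and the regularization matrix satisfies $G\succeq0$ and $G+A^\top A\succ0$. Firstly, the step and a subgradient are bounded by the square root of the decrease of the augmented Lagrangian over two iterations. Secondly, if the augmented Lagrangian has the Kurdyka–Łojasiewicz (KL) property at one cluster point, a single telescoping inequality shows that the iterates have finite length and converge to that point, which is critical. The proof uses no recursion between step lengths, no uniform KL lemma and no trapping induction. The original hypotheses that the iterates are bounded and that $A$ has full column rank are not needed.

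**Keywords:** Nonconvex optimization; Alternating direction method of multipliers; Kurdyka–Łojasiewicz property; Finite length

## 1 Introduction

This paper is concerned with the problem

$$\min\ f(x)+g(Ax), \tag{1}$$

in which $f:R^n\to R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:R^m\to R$ has an $L$-Lipschitz gradient, and $A\in R^{m\times n}$. With an auxiliary variable $y$, it becomes

$$\min\ f(x)+g(y)\quad\text{s.t. } Ax-y=0. \tag{2}$$

For a multiplier $\lambda\in R^m$ and a penalty parameter $\beta>0$, the augmented Lagrangian of (2) is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2. \tag{3}$$

The alternating direction method of multipliers (ADMM) goes back to Gabay and Mercier [1]. Nonconvex versions have been analyzed in [2–7], and recently in [8] for problems with two nonsmooth blocks. Jian, Zhang and Chao [9] studied the regularized scheme (RADMM)

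$$\begin{cases}x^{k+1}\in\arg\min_x\{\mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ y^{k+1}\in\arg\min_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-y^{k+1}),\end{cases} \tag{4}$$

where $G$ is symmetric positive semidefinite and $\|x\|_G^2=x^\top Gx$. Write $z^k=(x^k,y^k,\lambda^k)$ and let $\beta>2L$. Their main result [9, Theorem 3.2] assumes that $\{z^k\}$ is bounded, that $A^\top A\succ0$, and that $\mathcal L_\beta$ has the Kurdyka–Łojasiewicz (KL) property at every cluster point. It concludes that $\{z^k\}$ has finite length and converges to a critical point of $\mathcal L_\beta$.

The proofs of such results known to us overcome two obstacles. The first is that the subgradient at an iterate is bounded by *earlier* steps, while concavity of the desingularizing function $\varphi$ controls the *next* decrease. The usual remedy is a recursion obtained from the arithmetic–geometric mean inequality. In [9] it has the form

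$$3a_k\le a_{k-1}+a_{k-2}+c\,\big(\varphi(r_k)-\varphi(r_{k+1})\big), \tag{5}$$

where $a_k=\|y^{k+1}-y^k\|$ and $r_k$ is the gap between $\mathcal L_\beta(z^k)$ and its limit. The second obstacle is that the KL inequality is local. Attouch, Bolte and Svaiter [10] trap the iterates near a cluster point by induction. Bolte, Sabach and Teboulle [11] instead make the inequality uniform on the compact set of cluster points, and [6, 9, 12] follow this route. One can shorten an exposition by quoting an abstract convergence theorem such as those of [10, 12], but the same work is then done in the proof of that theorem.

We remove both pieces of machinery. Replacing $\varphi(t)$ by a combination of $\varphi(t/2)$ and $\sqrt t$ gives a sequence $p_k\downarrow0$ such that

$$\|z^{k+1}-z^k\|\le p_k-p_{k+1}$$

whenever $k$ is large and $z^{k+1}$ lies within a fixed distance $\rho$ of the cluster point $z^*$. No earlier step appears in this inequality. It makes the sequence $\min\{\|z^k-z^*\|,\rho\}-p_k$ eventually nondecreasing, wherever the iterates lie, and convergence follows at once. The argument needs only $\beta>2L$, $G\succeq0$, $G+A^\top A\succ0$ and one cluster point with the KL property, so it contains the theorem of [9].

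Several ingredients come from earlier work. The descent estimate and the subgradient formula are standard [2–4, 9], as is the comparison of the $x$-subproblem with a cluster point [2, 11]. That one cluster point can suffice is known from [2, 10]; see also [8]. Direct telescoping bounds are classical for explicit gradient methods [13] and exact proximal steps [14]. Distinguishing whether the gap has dropped by a fixed factor is a device from rate estimates [15], [16, proof of Theorem 4]. The function $\max\{\varphi(t),\sqrt t\}$ occurs in [16, Theorem 3], where it is obtained from a recursion like (5) after convergence has been proved. Square roots of merit function decreases are used for nonmonotone methods in [17]. Our contribution is to use the case distinction to obtain the telescoping bound directly, and to localize it with the truncated distance. We have not found this argument in the literature.

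Section 2 recalls the definitions and calculus rules that we use. Section 3 contains the complete proof. Section 4 gives two examples on the hypotheses, and Sect. 5 concludes.

## 2 Preliminaries

Norms of vectors are Euclidean. We write $d(u,S)=\inf_{v\in S}\|u-v\|$, with $d(u,\emptyset)=+\infty$, and $\Delta u^k=u^{k+1}-u^k$ for any sequence $\{u^k\}$. In this section, $F:R^N\to R\cup\{+\infty\}$ is proper and lower semicontinuous.

**Definition 2.1** ([18]) Let $F(u)$ be finite. A vector $\xi$ is a regular subgradient of $F$ at $u$ if $F(v)\ge F(u)+\langle\xi,v-u\rangle+o(\|v-u\|)$ as $v\to u$. The limiting subdifferential $\partial F(u)$ consists of all limits of regular subgradients at points $u^j\to u$ with $F(u^j)\to F(u)$. It is empty when $F(u)=+\infty$. The point $u$ is critical if $0\in\partial F(u)$.

**Proposition 2.1** ([18, 10.1, 8.8, 10.5 and 8.7])

(i) *Every minimizer of $F$ is critical.*

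(ii) *If $h$ is continuously differentiable, then $\partial(F+h)=\partial F+\nabla h$.*

(iii) *The function $(u,w)\mapsto F(u)$ has subdifferential $\partial F(u)\times\{0\}$.*

(iv) *If $u^j\to u$, $F(u^j)\to F(u)<+\infty$ and $\xi^j\in\partial F(u^j)$ converges to $\xi$, then $\xi\in\partial F(u)$.*

By (ii) and (iii), $\partial\mathcal L_\beta(x,y,\lambda)$ consists of the vectors

$$\big(v-A^\top\lambda+\beta A^\top(Ax-y),\ \ \nabla g(y)+\lambda-\beta(Ax-y),\ \ y-Ax\big),\qquad v\in\partial f(x). \tag{6}$$

Hence $(x,y,\lambda)$ is critical for $\mathcal L_\beta$ exactly when $A^\top\lambda\in\partial f(x)$, $\nabla g(y)=-\lambda$ and $Ax=y$.

**Definition 2.2** ([19] (KL property)) Let $F(u^*)$ be finite. Then $F$ has the KL property at $u^*$ if there are $\rho>0$, $\eta\in(0,+\infty]$ and a continuous concave function $\varphi:[0,\eta)\to R_+$ such that

(i) $\varphi(0)=0$, and $\varphi$ is continuously differentiable on $(0,\eta)$ with $\varphi'>0$;

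(ii) whenever $\|u-u^*\|<\rho$ and $0<F(u)-F(u^*)<\eta$,

$$\varphi'\big(F(u)-F(u^*)\big)\,d\big(0,\partial F(u)\big)\ge1. \tag{7}$$

## 3 Convergence analysis

Let $\{z^k\}$ be any sequence satisfying (4), with an arbitrary starting point. The standing hypotheses of this section are those of [9].

**Assumption 3.1**

(i) $f$ is proper and lower semicontinuous;

(ii) $g$ is differentiable and $\nabla g$ is Lipschitz continuous with modulus $L>0$;

(iii) $\beta>2L$, so that $\delta:=\frac{\beta-L}2-\frac{L^2}\beta=\frac{(\beta-2L)(\beta+L)}{2\beta}>0$;

(iv) $G\succeq0$ and $G+A^\top A\succ0$.

The optimality conditions of the two subproblems and the multiplier update give, for $k\ge0$,

$$\begin{cases}A^\top\lambda^k-\beta A^\top(Ax^{k+1}-y^k)-G\Delta x^k\in\partial f(x^{k+1}),\\ \lambda^{k+1}=-\nabla g(y^{k+1}),\\ Ax^{k+1}=y^{k+1}-\Delta\lambda^k/\beta.\end{cases} \tag{8}$$

For $k\ge1$, the value $\mathcal L_\beta(z^k)$ is finite because $x^k$ minimizes a proper function, and the second line of (8) yields

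$$\|\Delta\lambda^k\|\le L\|\Delta y^k\|. \tag{9}$$

We state the descent estimate with a free comparison point, since it will be used twice.

**Lemma 3.1** *For all $k\ge1$ and $x\in R^n$,*

$$\mathcal L_\beta(z^{k+1})+\delta\|\Delta y^k\|^2+\tfrac12\|\Delta x^k\|_G^2\le\mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_G^2. \tag{10}$$

*In particular, taking $x=x^k$, the sequence $\{\mathcal L_\beta(z^k)\}_{k\ge1}$ is nonincreasing.*

*Proof* Add the three relations

$$\begin{aligned}\mathcal L_\beta(x^{k+1},y^k,\lambda^k)+\tfrac12\|\Delta x^k\|_G^2&\le\mathcal L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_G^2,\\ \mathcal L_\beta(x^{k+1},y^{k+1},\lambda^k)+\tfrac{\beta-L}2\|\Delta y^k\|^2&\le\mathcal L_\beta(x^{k+1},y^k,\lambda^k),\\ \mathcal L_\beta(z^{k+1})-\tfrac1\beta\|\Delta\lambda^k\|^2&=\mathcal L_\beta(x^{k+1},y^{k+1},\lambda^k),\end{aligned}$$

and apply (9). The first relation is the definition of $x^{k+1}$. The second holds because $y^{k+1}$ minimizes $\mathcal L_\beta(x^{k+1},\cdot,\lambda^k)$, which is $(\beta-L)$-strongly convex by Assumption 3.1(ii). The third follows from (3) and the last line of (8). □

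The decrease over two iterations controls both the whole step and a subgradient.

**Lemma 3.2** *Let $D_k=\big(\mathcal L_\beta(z^{k-1})-\mathcal L_\beta(z^{k+1})\big)^{1/2}$. There is $C>0$ such that, for all $k\ge2$,*

$$\|\Delta z^k\|\le CD_k\quad\text{and}\quad d\big(0,\partial\mathcal L_\beta(z^{k+1})\big)\le CD_k. \tag{11}$$

*Proof* The constants in $O(\cdot)$ below depend only on $A$, $G$, $\beta$ and $L$. Applying (10) at the indices $k-1$ and $k$, with $x=x^{k-1}$ and $x=x^k$ respectively, gives

$$\delta\|\Delta y^{k-1}\|^2+\delta\|\Delta y^k\|^2+\tfrac12\|\Delta x^k\|_G^2\le D_k^2.$$

By (9) and the last line of (8), the vectors $\Delta y^k$, $\Delta\lambda^{k-1}$, $\Delta\lambda^k$ and

$$A\Delta x^k=\Delta y^k-(\Delta\lambda^k-\Delta\lambda^{k-1})/\beta$$

are therefore $O(D_k)$. Thus $\|\Delta x^k\|^2_{G+A^\top A}=O(D_k^2)$, and Assumption 3.1(iv) gives $\Delta z^k=O(D_k)$. Substituting (8) into (6), we find

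$$\big(-A^\top\Delta\lambda^k-\beta A^\top\Delta y^k-G\Delta x^k,\ \ \Delta\lambda^k,\ \ \Delta\lambda^k/\beta\big)\in\partial\mathcal L_\beta(z^{k+1}).$$

This vector is a fixed linear function of $\Delta z^k$, so it is also $O(D_k)$. □

**Theorem 3.1** (Global convergence) *Under Assumption 3.1, every cluster point $z^*$ of $\{z^k\}$ satisfies:*

(i) *$\mathcal L_\beta(z^*)$ is finite and $\mathcal L_\beta(z^k)\downarrow\mathcal L_\beta(z^*)$ for $k\ge1$;*

(ii) *$z^*$ is a critical point of $\mathcal L_\beta$.*

*Proof* (i) Let $z^{k_j}\to z^*=(x^*,y^*,\lambda^*)$, and let $\ell<+\infty$ be the limit of the nonincreasing sequence $\{\mathcal L_\beta(z^k)\}_{k\ge1}$. Lower semicontinuity gives $-\infty<\mathcal L_\beta(z^*)\le\ell$. Conversely, (10) with $x=x^*$ and the continuity of $\mathcal L_\beta(x^*,\cdot,\cdot)$ give

$$\ell\le\mathcal L_\beta(x^*,y^{k_j},\lambda^{k_j})+\tfrac12\|x^*-x^{k_j}\|_G^2\to\mathcal L_\beta(z^*).$$

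(ii) By (i), $D_k\to0$, so $d(0,\partial\mathcal L_\beta(z^k))\to0$ by (11). Apply Proposition 2.1(iv) along $\{z^{k_j}\}$. □

**Theorem 3.2** (Strong convergence) *Let Assumption 3.1 hold, and suppose that $\{z^k\}$ has a cluster point $z^*$ at which $\mathcal L_\beta$ has the KL property. Then*

(i) *$\sum_{k=0}^{+\infty}\|z^{k+1}-z^k\|<+\infty$;*

(ii) *$\{z^k\}$ converges to $z^*$, which is a critical point of $\mathcal L_\beta$.*

*Proof* Let $\rho$, $\eta$, $\varphi$ be given by Definition 2.2 at $z^*$, and put $r_k=\mathcal L_\beta(z^k)-\mathcal L_\beta(z^*)$. By Theorem 3.1, $r_k\downarrow0$. Fix $k_0\ge2$ with $r_{k_0-1}<\eta$, and consider only $k\ge k_0$. Define

$$\psi(t)=2C\varphi(t/2)+4\sqrt t,\qquad p_k=C\big(\psi(r_{k-1})+\psi(r_k)\big).$$

The function $\psi$ is continuous, concave and increasing on $[0,\eta)$, with $\psi(0)=0$. Hence $p_k\downarrow0$. We claim that

$$\|\Delta z^k\|\le p_k-p_{k+1}\quad\text{whenever }\|z^{k+1}-z^*\|<\rho. \tag{12}$$

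Write $t=r_{k-1}$ and $s=r_{k+1}$. By (11), it suffices to show $D_k\le\psi(t)-\psi(s)$, which is trivial if $t=0$. Let $t>0$. Since $t=s+D_k^2$, one of the two summands is at least $t/2$.

(a) If $s\ge t/2$, then (7) applies at $z^{k+1}$. As $\varphi'$ is nonincreasing, (11) gives $1\le\varphi'(s)\,CD_k\le C\varphi'(t/2)D_k$.

(b) If $D_k^2\ge t/2$, then $1\le2D_k/\sqrt t$.

Since $\psi'(t)=C\varphi'(t/2)+2/\sqrt t$, both cases give $\psi'(t)D_k\ge1$. By concavity,

$$\psi(t)-\psi(s)\ge\psi'(t)(t-s)=\psi'(t)D_k^2\ge D_k,$$

which proves (12).

Now let $\theta_k=\min\{\|z^k-z^*\|,\rho\}$. For every $k\ge k_0$,

$$\theta_k-\theta_{k+1}\le p_k-p_{k+1}.$$

Indeed, if $\theta_{k+1}<\rho$, this follows from the triangle inequality and (12). If $\theta_{k+1}=\rho$, the left side is nonpositive. So the sequence $\{\theta_k-p_k\}$ is nondecreasing. It tends to $0$ along a subsequence, because $z^*$ is a cluster point. Therefore $\theta_k\le p_k\to0$, which means that $z^k\to z^*$. Together with Theorem 3.1(ii), this proves (ii). The inequality in (12) now holds for all large $k$, and summing it proves (i). □

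*Remark 3.1* A bounded sequence has a cluster point, so Theorem 3.2 implies [9, Theorem 3.2]. Theorem 3.1 likewise gives parts (ii) and (iii) of [9, Theorem 3.1]. Part (i) of that theorem says that the cluster set is nonempty and compact and that the distance from $z^k$ to it tends to zero. This holds for every bounded sequence in a Euclidean space, and we did not need it.

## 4 Examples

Both examples use the fact that a proper lower semicontinuous semialgebraic function has the KL property wherever its subdifferential is nonempty [19, Sect. 4.3]. The proofs in Sect. 3 do not depend on this section.

*Example 4.1* (Sparse recovery) Let $A\ne0$ be any $m\times n$ matrix, and let $b\in R^m$, $\gamma>0$ and $q\in\{\frac12,1\}$. Take

$$f(x)=\gamma\sum_{i=1}^n|x_i|^q,\qquad g(y)=\|y-b\|^2,\qquad G=\alpha I-\beta A^\top A,$$

with $\beta>4$ and $\alpha\ge\beta\|A\|^2$, where $\|A\|$ is the spectral norm. Assumption 3.1 holds with $L=2$. The subproblems in (4) have continuous coercive objectives, so they are solvable. For $k\ge1$ we have $\lambda^k=-2(y^k-b)$, and hence

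$$f(x^k)+\|Ax^k-b\|^2+\Big(\frac\beta2-1\Big)\|Ax^k-y^k\|^2=\mathcal L_\beta(z^k)\le\mathcal L_\beta(z^1).$$

This bounds $\{x^k\}$, then $\{y^k\}$, and then $\{\lambda^k\}$. A cluster point therefore exists, and it is critical by Theorem 3.1. Since $\mathcal L_\beta$ is semialgebraic, Theorem 3.2 gives convergence from every starting point. This includes the case $m<n$, in which the hypothesis $A^\top A\succ0$ of [9] cannot hold.

*Example 4.2* (The condition $G+A^\top A\succ0$ cannot be dropped) Suppose that $G\succeq0$ and $G+A^\top A$ is singular. Choose $v\ne0$ with $Gv=0$ and $Av=0$, and let $f=0$ and $g=0$. Then $\mathcal L_\beta$ is a polynomial, so it has the KL property everywhere. The sequence $z^k=((-1)^kv,0,0)$ satisfies (4) and is bounded, but it does not converge.

## 5 Conclusion and outlook

Under Assumption 3.1, a RADMM sequence has finite length and converges as soon as the augmented Lagrangian has the KL property at one of its cluster points. The proof consists of the descent estimate (10), the two-iteration bound (11) and the telescoping inequality (12). The proof of Theorem 3.2 uses the algorithm only through (11) and Theorem 3.1. It may therefore also shorten the analysis of multi-block or inertial schemes for which analogous estimates are available.
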